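# Matching bounds for stochastic RMSProp under the sign condition: every exponent between 2 and 4 occurs

Claude

*Autonomous unpublished manuscript*

## Abstract

De, Mukherjee and Ullah proved that stochastic RMSProp finds an $\epsilon$-critical point of a smooth non-convex finite sum in $O(\epsilon^{-4})$ steps, provided that the gradients of the summands are bounded and lie at each point in a common orthant. We determine how far this guarantee can be improved in terms of the smoothness of the individual summands.

If all summands are smooth, RMSProp with a constant step length needs only $O(\epsilon^{-2})$ steps, whatever the dimension and the number of summands. For an arbitrary list of smoothness constants we give an explicit upper bound, and a nearly matching lower bound against all randomized algorithms. When the constants have a power-law tail of index $s$, the optimal exponent of $1/\epsilon$ is $2+\frac{2}{1+s}$ for $s\le 1$ and $2+\frac1s$ for $s\ge1$. Under mean-square smoothness alone, $\epsilon^{-3+o(1)}$ steps remain necessary.

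## 1 Introduction

Consider the task of finding a point with $\|\nabla f(x)\|\le\epsilon$, where $f=\frac1k\sum_{p=1}^k f_p$ is an $L$-smooth function on $\mathbb R^d$ with initial optimality gap $\Delta$. Each step may use the gradient of one random summand. If these gradients have norm at most $\sigma$, Stochastic Gradient Descent (SGD) needs $O(L\Delta\sigma^2/\epsilon^4)$ steps [6]. De, Mukherjee and Ullah [4, Theorem 3.1] obtained this rate for RMSProp [10]. To handle the correlation between the gradient and the pre-conditioner, they assumed the *sign condition*: at each point, all the vectors $\nabla f_p(x)$ have the same coordinatewise signs.

This assumption is strong, and two known results turn it into an $\epsilon^{-2}$ rate at a price. First, one sample reveals the signs of $\nabla f$, so sign descent [2, 8] needs $O(dL\Delta/\epsilon^2)$ steps. Second, the gradients have non-negative inner products, which is the case of zero gradient confusion in [9]. This implies the strong growth condition with constant $k$, and hence a bound of $O(kL\Delta/\epsilon^2)$ for SGD [11]. Neither bound helps when $d$ and $k$ are large.

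Without the sign condition, much is known about lower bounds. Order $\epsilon^{-2}$ queries are necessary with exact gradients [3]. With noise of bounded variance the order is $\epsilon^{-4}$, or $\epsilon^{-3}$ under mean-square smoothness [1]. Peng, Tang and Jia [7] recently showed that $\Omega(k+\sqrt k\,\ell\Delta/\epsilon^2)$ queries are needed even if every summand is $\ell$-smooth. None of these results imposes the sign condition. Their proofs hide random directions from the algorithm, and the exact signs of the full gradient would expose such directions.

**A summary of our contributions.**

- We show that if every summand is $\ell$-smooth, the sign condition gives stochastic RMSProp and SGD the noiseless rate $O(\ell\Delta/\epsilon^2)$. Every step is a descent step for all $k$ summands at once. Compared with the bounds above, the factors $d$, $k$ and $\sqrt k$ all disappear.

- For arbitrary smoothness constants $L_1,\dots,L_k\in(0,\infty]$, we identify an *effective smoothness* $\Lambda$ such that $O(\Lambda\Delta/\epsilon^2)$ steps suffice. Our main result is a nearly matching lower bound for all randomized algorithms, on instances of polynomial dimension that satisfy the sign condition everywhere.

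- We deduce that every exponent between 2 and 4 is optimal for some distribution of the constants. We also separate individual smoothness ($\epsilon^{-2}$) from mean-square smoothness (at least $\epsilon^{-3+o(1)}$). For general finite sums these two assumptions give the same complexity [7].

**Remark.** Our lower bound builds on earlier ideas. Zero-chains, and the argument that hidden parameters are discovered one at a time, come from [3, 12]. Giving the summands disjoint blocks of variables is as in [5, 13]. A smooth indicator of the last active coordinate appears in [1]. The new ingredients are a monotone chain with a very small Lipschitz constant, an almost monotone substitute for random rotations, and a hidden sawtooth that makes the signs agree exactly.

## 2 Notations and Pseudocode

Norms are Euclidean or operator norms, $\mathbf 1$ is the all-ones vector, and $C$ denotes absolute constants that may change from line to line. A differentiable function is *$L$-smooth* if its gradient is $L$-Lipschitz, which is no restriction when $L=\infty$. As in [4], $\operatorname{sign}$ acts coordinatewise and $\operatorname{sign}(0)=1$.

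**Definition 1 (Instances).** Fix $k$, numbers $L,\Delta,\sigma>0$, and a *profile* $\infty\ge L_1\ge\dots\ge L_k>0$. An instance consists of differentiable functions $f_1,\dots,f_k$ on some $\mathbb R^d$ such that:

- (a) $f=\frac1k\sum_pf_p$ is $L$-smooth, has a minimizer, and satisfies $f(0)-\min f\le\Delta$;
- (b) $\operatorname{sign}\nabla f_p(x)=\operatorname{sign}\nabla f_q(x)$ for all $x,p,q$;
- (c) $\|\nabla f_p(x)\|\le\sigma$ for all $x,p$;
- (d) $f_p$ is $L_p$-smooth for all $p$.

Every instance satisfies the hypotheses of [4, Theorem 3.1].

**Definition 2 (Complexity).** At step $t$ an algorithm chooses $x_t$ as a measurable function of its random seed and the earlier answers. The oracle draws an independent uniform index $p_t$ and returns $p_t$ and $\nabla f_{p_t}(x_t)$. Using the criterion of [4], let $N(\epsilon)$ be the least $N$ for which some algorithm achieves, on every instance,
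$$\min_{t\le N}\mathbb E\|\nabla f(x_t)\|^2\le\epsilon^2 .$$

**Definition 3 (Effective smoothness).** For $0<\tau\le1$, with $j$ ranging over integers, let
$$\Lambda(\tau)=\max_{\tau k\le j\le k}\ \min\Big\{L_j,\ kL,\ \frac{jL}{k\tau^2}\Big\}.$$

**Algorithm 1 (RMSProp with a skip set $\mathcal R\subseteq\{1,\dots,k\}$).** The inputs are $\alpha,\xi>0$ and $\beta_2\in[0,1)$. Set $x_1=0$ and $v_0=0$. For $t=1,2,\dots$, with all operations coordinatewise:

1. Receive $p_t$ and $g_t=\nabla f_{p_t}(x_t)$.
2. Set $v_t=\beta_2v_{t-1}+(1-\beta_2)(g_t^2+\xi\mathbf 1)$.
3. If $p_t\in\mathcal R$, set $x_{t+1}=x_t$. Otherwise set $x_{t+1}=x_t-\alpha g_t/\sqrt{v_t}$.

For $\mathcal R=\emptyset$ this is exactly the RMSProp of [4]. Put
$$\eta=\frac{\alpha}{\sqrt{(1-\beta_2)\xi}},\qquad \kappa=\sqrt{\frac{\sigma^2+\xi}{(1-\beta_2)\xi}} .$$
Each entry of $\alpha/\sqrt{v_t}$ lies in $[\eta/\kappa,\eta]$. We use nothing else about the pre-conditioner, so our upper bounds also hold for SGD with step length $\eta$ and $\kappa=1$. In this notation the bound of [4] is $2\kappa^2L\Delta\sigma^2/\epsilon^4$.

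## 3 Convergence Guarantees and Lower Bounds

We start with the case in which every summand is smooth.

**Theorem 3.1. Stochastic RMSProp attains the noiseless rate (Proof in subsection A.1).** Suppose $L_1\le\ell<\infty$. Run Algorithm 1 with $\mathcal R=\emptyset$ and $\eta=1/(4\ell)$. Then $f_q(x_{t+1})\le f_q(x_t)$ for all $q$ and $t$ on every run, and
$$\sum_{t\ge1}\mathbb E\|\nabla f(x_t)\|^2\le 11\,\kappa\,\ell\Delta .$$

The usual analysis pays $L\eta^2\sigma^2/2$ per step. We avoid this cost by showing that the coordinates of a step can be changed one at a time, in an order that goes downhill for all the summands. Unlike [4], this argument also uses the sign condition between the iterates.

Next we allow some or all of the summands to be rough.

**Theorem 3.2. An upper bound for every profile (Proof in subsection A.2).** Let $\epsilon\le\sigma$, $\tau=\epsilon/(2\sigma)$ and $\Lambda=\Lambda(\tau)$. Take $\mathcal R=\{p:L_p>\Lambda\}$ if this set has fewer than $\tau k$ elements, and $\mathcal R=\emptyset$ otherwise. Then Algorithm 1 with $\eta=1/(4\kappa\Lambda)$ meets the criterion of Definition 2 in $\lceil43\kappa^2\Lambda\Delta/\epsilon^2\rceil$ steps. In particular, its SGD version gives
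$$N(\epsilon)\le\Big\lceil 43\,\Lambda\Big(\frac{\epsilon}{2\sigma}\Big)\frac{\Delta}{\epsilon^2}\Big\rceil .$$

Since $\Lambda(\tau)\le L/\tau^2$, this recovers the bound of [4] up to a constant. Our main theorem shows that the same function $\Lambda$ limits every algorithm.

**Theorem 3.3. A lower bound for every profile (Proof in subsections A.3–A.6).** There is an absolute constant $C_*$ with the following property. Let $h\ge1$ be an integer, and let $\epsilon,\tau>0$ satisfy
$$C_*^h\max\Big\{\Big(\frac{L\Delta}{\epsilon^2}\Big)^{\frac1{2h}}\frac\epsilon\sigma,\ \frac{\epsilon^2}{\min\{L,L_k\}\Delta}\Big\}\le\tau\le1. \tag{1}$$
Then
$$N(\epsilon)\ge C_*^{-h}\,\Lambda(\tau)\frac{\Delta}{\epsilon^2}.$$
The hard instances are infinitely differentiable, and their dimension is polynomial in $L\Delta/\epsilon^2$.

Fix $L,\Delta,\sigma$, assume $L_k\ge L$, and take $h=\lceil\sqrt{\log(1/\epsilon)}\rceil$. The two bounds then differ only by factors $e^{O(\sqrt{\log(1/\epsilon)})}=\epsilon^{-o(1)}$, one in front of $\Lambda$ and one in its argument.

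**Corollary 3.4. Optimal rates (Proof in subsection A.7).** Fix $L,\Delta,\sigma$ and let $\epsilon\to0$.

1. If every $L_p$ equals a fixed $\ell\in[L,\infty)$, then $N(\epsilon)=\Theta(\min\{\ell,kL\}\Delta/\epsilon^2)$, with absolute constants and uniformly in $k$.

2. If $L_j=L(k/j)^{1/s}$ for a fixed $s>0$, and $k\ge4\sigma^2/\epsilon^2$, then
$$N(\epsilon)=\epsilon^{-\nu(s)+o(1)},\qquad \nu(s)=\begin{cases}2+\frac{2}{1+s},& s\le1,\\[2pt] 2+\frac1s,& s\ge1.\end{cases}$$

3. Suppose $k\ge\sigma^2/\epsilon^2$, and replace (d) by the mean-square condition
$$\frac1k\sum_p\|\nabla f_p(x)-\nabla f_p(x')\|^2\le L^2\|x-x'\|^2 .$$
Then every algorithm needs at least $\epsilon^{-3+o(1)}$ steps.

**Remark.** The change of regime at $s=1$ has a simple cause. A fraction $\epsilon/(2\sigma)$ of the summands contributes at most $\epsilon/2$ to $\nabla f$ and can be ignored. For $s>1$, the roughest remaining summand sets the rate. For $s<1$, it is better to tolerate a larger set of rough summands and control their steps through the smoothness of $f$.

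**Remark.** With $k=\tau=1$ and $L_1=L$, Theorem 3.3 applies to exact gradients. It shows that the rate $L\Delta/\epsilon^2$ of deterministic RMSProp [4, Theorem 3.2] stays optimal even if $\sigma=\epsilon^{1-c}$ for a fixed $c>0$. The usual zero-chain comes with a gradient bound of order $\sqrt{L\Delta}$, which corresponds to $h=1$.

## 4 Conclusion

The value of the sign condition depends on the smoothness of the summands. It removes the whole cost of sampling when they are uniformly smooth, and this benefit fades continuously as the tail of their smoothness constants gets heavier. RMSProp, skipping at most an $\epsilon/(2\sigma)$ fraction of the summands, attains the optimal exponent throughout.

Two questions remain. We do not know whether the $\epsilon^{o(1)}$ losses can be removed for general profiles. Also, our oracle, like that of [4], returns no function values, and our lower bound does not cover algorithms that receive them.

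# Appendix

## A Proofs of the upper and lower bounds

### A.1 Proving the noiseless rate (Proof of Theorem 3.1)

Fix $x$ and write $g^p=\nabla f_p(x)$. A *step for $p$* is a vector $\delta$ with $\delta_i=\eta_ig^p_i$ and $\eta/\kappa\le\eta_i\le\eta$. The $\eta_i$ may depend on $p$. For a set $I$ of coordinates, $\delta_I$ denotes $\delta$ with the entries outside $I$ set to zero. By (b), we have $\partial_if_p\,\partial_if_q\ge0$ everywhere.

**Lemma A.1.** Let $f_p$ be $\ell$-smooth, let $\eta\le1/(4\ell)$, and let $\delta$ be a step for $p$. For every set $J$ of coordinates there is a set $I\supseteq J$ such that $\|\delta_I\|^2\le2\|\delta_J\|^2$ and
$$f_q(x-\delta)\le f_q(x-\delta_I)\quad\text{for all }q .$$

*Proof.* Start with $I=\{1,\dots,d\}$. It suffices to show that whenever $\|\delta_I\|^2>2\|\delta_J\|^2$, we can remove an element of $I\setminus J$ without decreasing any of the values $f_q(x-\delta_I)$.

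In this situation $\|\delta_I\|^2<2\|\delta_{I\setminus J}\|^2$. Hence
$$\|\nabla f_p(x-\delta_I)-g^p\|\le\ell\|\delta_I\|<\sqrt2\,\ell\eta\,\|g^p_{I\setminus J}\|\le\tfrac12\|g^p_{I\setminus J}\| .$$
So some $i\in I\setminus J$ satisfies $|\partial_if_p(x-\delta_I)-g_i^p|<|g_i^p|/2$.

The segment from $x-\delta_{I\setminus\{i\}}$ to $x-\delta_I$ has length at most $|g_i^p|/(4\ell)$. On it, $\partial_if_p$ is therefore non-zero and has the sign of $g_i^p$. By (b), $\delta_i\,\partial_if_q\ge0$ on the segment for every $q$. This gives $f_q(x-\delta_I)\le f_q(x-\delta_{I\setminus\{i\}})$. ∎

**Lemma A.2.** Suppose $f_p$ is $\ell$-smooth for all $p$ in a set $\mathcal S$, and $\eta\le1/(4\ell)$. Let $\delta^p$ be a step for $p$. Then $f_q(x-\delta^p)\le f_q(x)$ for all $p\in\mathcal S$ and all $q$, and
$$\frac1k\sum_{p\in\mathcal S}\big(f(x)-f(x-\delta^p)\big)\ge\frac{3\eta}{8\kappa}\Big\|\frac1k\sum_{p\in\mathcal S}g^p\Big\|^2 .$$

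*Proof.* The first claim is Lemma A.1 with $J=\emptyset$.

For $p,q\in\mathcal S$, apply that lemma to $\delta=\delta^p$ and $J=\{i:|g_i^q|\ge|g^p_i|\}$. All the products $g_i^q\delta_i$ are non-negative, and the choice of $J$ gives $\|\delta_J\|^2\le\eta\langle g^q,\delta_J\rangle$. By the smoothness of $f_q$,
$$
\begin{aligned}
f_q(x)-f_q(x-\delta)&\ge\langle g^q,\delta_I\rangle-\tfrac\ell2\|\delta_I\|^2
\ge(1-\ell\eta)\langle g^q,\delta_J\rangle\\
&\ge\frac{3\eta}{4\kappa}\sum_{i:\,|g_i^q|\ge|g_i^p|}g_i^pg_i^q .
\end{aligned}
$$
Sum this over the ordered pairs $(p,q)\in\mathcal S^2$. For each $i$, at least one of $(p,q)$ and $(q,p)$ meets the constraint in the last sum. The total is therefore at least $\frac{3\eta}{8\kappa}\|\sum_{p\in\mathcal S}g^p\|^2$. Add the non-negative terms with $q\notin\mathcal S$ and divide by $k^2$. ∎

To prove Theorem 3.1, condition on the history before step $t$ and take $\mathcal S=\{1,\dots,k\}$. The expected decrease of $f$ is at least $\frac{3}{32\kappa\ell}\|\nabla f(x_t)\|^2$. The total decrease is at most $\Delta$, so summing over $t$ gives the claim. ∎

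### A.2 Proving the upper bound for every profile (Proof of Theorem 3.2)

Let $j$ be the number of indices with $L_p>\Lambda$. At the current point $x$ write
$$\nabla f=\bar g+\hat g,\qquad \bar g=\frac1k\sum_{p>j}g^p,\qquad \hat g=\frac1k\sum_{p\le j}g^p .$$
Let $\mathcal D$ be the conditional expected decrease of $f$ in one step. By Lemma A.2, the draws $p>j$ contribute at least $\frac{3\eta}{8\kappa}\|\bar g\|^2$ to $\mathcal D$. We claim that
$$\mathcal D\ge\frac{3\eta}{16\kappa}\Big(\|\nabla f\|^2-\frac{\epsilon^2}2\Big). \tag{2}$$
If $j\ge\tau k$, then $L_j>\Lambda$, and Definition 3 forces $\min\{kL,\,jL/(k\tau^2)\}\le\Lambda$. So the following cases are exhaustive.

*Case 1: $j<\tau k$.* The draws $p\le j$ are skipped, and $\|\hat g\|\le\tau\sigma=\epsilon/2$. Hence $\|\bar g\|^2\ge\frac12\|\nabla f\|^2-\epsilon^2/4$, which gives (2).

*Case 2: $j\ge\tau k$ and $kL\le\Lambda$.* By (b), $|g^p_i|\le k|\partial_if|$, so every step satisfies $\|\delta\|^2\le\eta k\langle\nabla f,\delta\rangle$. The step for $p$ therefore decreases $f$ by at least $\frac78\langle\nabla f,\delta\rangle\ge\frac{7\eta}{8\kappa}\langle\nabla f,g^p\rangle$. Averaging over $p$ gives (2).

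*Case 3: $j\ge\tau k$ and $jL/k\le\Lambda\tau^2$.* By (b) and the smoothness of $f$, a draw $p\le j$ decreases $f$ by at least $\frac\eta\kappa\langle\hat g,g^p\rangle-L\eta^2\sigma^2/2$. Thus
$$\mathcal D\ge\frac{3\eta}{8\kappa}\|\bar g\|^2+\frac\eta\kappa\|\hat g\|^2-\frac{\Lambda\eta^2\epsilon^2}8\ge\frac{3\eta}{16\kappa}\|\nabla f\|^2-\frac{\eta\epsilon^2}{32\kappa},$$
which gives (2).

Summing (2) over $N$ steps yields
$$\frac1N\sum_{t\le N}\mathbb E\|\nabla f(x_t)\|^2\le\frac{\epsilon^2}2+\frac{64\kappa^2\Lambda\Delta}{3N}.$$
The right side is at most $\epsilon^2$ for the stated $N$. ∎

### A.3 A monotone chain with a small Lipschitz constant

The hard instance will be a bounded function that appears to increase in every coordinate, so that the observed signs are useless. We first construct a monotone zero-chain. The usual chain of length $T$ has gradients of order $\sqrt T$, which is too large for (c). A recursion of depth $h$ reduces this to $O(hT^{1/(2h)})$.

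Write $y\in(\mathbb R^2)^T$ as a list of *links* $y_l=(y_l^+,y_l^-)$, and put $|y_l|=\max\{|y_l^+|,|y_l^-|\}$. A link is *dormant* if $|y_l|<1/2$.

**Lemma A.3.** Let $b,h\ge1$ be integers and $T=b^h$. There are a number $A$ with $h\sqrt b\le A\le(Cb)^h$ and a $C^\infty$ function $H:(\mathbb R^2)^T\to[-A,A]$ with the following properties.

- **(H1)** The partial derivative in each scalar variable is non-negative. It vanishes when that variable has modulus at least $A$.
- **(H2)** $\|\nabla H\|\le Ch\sqrt b$ and $\|\nabla^2H\|\le Ch$.
- **(H3)** If $y_l,\dots,y_T$ are dormant, then $H(y)=H(y_1,\dots,y_l,0,\dots,0)$.
- **(H4)** If $|y_T|\le1$, then some link $l$ has $|y_l|\le A$ and $\partial_{y_l^+}H+\partial_{y_l^-}H\ge1$.

*Proof.* Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Put $c_0=1+2\sup|\psi'|$. At depth zero take $T=1$, $A=2$ and $H(y)=\int_0^{y^+}\psi$. This satisfies (H1), (H3) and (H4).

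Suppose $H$ has been built with amplitude $A$, gradient bound $K$ and Hessian bound $S$. The next function takes as its argument a concatenation $(y^1,\dots,y^b)$ of $b$ arguments of $H$. Let $a_i$ be the last link of $y^i$. Define gates
$$\gamma_i=\psi(a_i^+/A)\,\psi(a_i^-/A)\qquad(1\le i<b),$$
and define $\rho$ by $\rho(0)=0$ and $\rho'(z)=(1-\psi(2z))\,\psi(z/(2A))$. Then $\rho$ vanishes on $[-\frac12,\frac12]$, has slope 1 for $1\le|z|\le2A$, and satisfies $|\rho|\le4A$ and $|\rho''|\le C$. Set
$$Q_1=H(y^1),\qquad Q_{i+1}=\gamma_iQ_i+(1-\gamma_i)H(y^{i+1}),$$
$$\tilde H=Q_b+c_0\sum_{i<b}\big(\rho(a_i^+)+\rho(a_i^-)\big).$$
With $\gamma_0=0$, the function $Q_b$ is the convex combination
$$Q_b=\sum_{i=1}^b\Theta_iH(y^i),\qquad\Theta_i=(1-\gamma_{i-1})\prod_{i\le j<b}\gamma_j .$$
Hence $|\tilde H|\le\tilde A:=8c_0bA$.

For the moment regard the gates as variables independent of $y$. Let $\Pi_j=\prod_{j<i<b}\gamma_i$, and for $j<l<b$ let $\Pi_{jl}$ be this product with the factor $\gamma_l$ omitted. The function $Q_b$ is affine in each gate, and $\partial_{\gamma_j}Q_b=\Pi_j\,(Q_j-H(y^{j+1}))$. Therefore
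$$|\partial_{\gamma_j}Q_b|\le2A\Pi_j,\qquad\|\nabla_y\partial_{\gamma_j}Q_b\|\le2K\Pi_j,\qquad|\partial_{\gamma_j}\partial_{\gamma_l}Q_b|\le2A\Pi_{jl}. \tag{3}$$

*Property (H1).* The gate $\gamma_j$ contributes at most $c_0-1$ in modulus to $\partial\tilde H/\partial a_j^\pm$. It contributes only when $A\le|a_j^\pm|\le2A$, and there $\rho'(a_j^\pm)=1$. So every scalar variable $z$ of $y^i$ satisfies
$$\partial_z\tilde H\ge\Theta_i\,\partial_zH(y^i)+\begin{cases}\rho'(z)&\text{if $z$ belongs to $a_i$ and $i<b$,}\\0&\text{otherwise.}\end{cases} \tag{4}$$
The right side is non-negative. All the terms of $\partial_z\tilde H$ vanish when $|z|\ge4A$.

*Property (H2).* The same computation gives $\|\nabla\tilde H\|\le K+C\sqrt b$. At depth $h$ we thus have $K\le1+Ch\sqrt b$ and $A=2(8c_0b)^h$. In particular $K\le CA$ at every depth.

The function $1-\gamma_j$ is non-negative and has Hessian of norm at most $C/A^2$. It follows that $\|\nabla\gamma_j\|^2\le C(1-\gamma_j)/A^2$. We also have
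$$\sum_j(1-\gamma_j)\Pi_j\le1,\qquad\sum_{j<l}(1-\gamma_j)(1-\gamma_l)\Pi_{jl}\le1. \tag{5}$$
To see this, consider independent trials with success probabilities $1-\gamma_i$. The terms are the probabilities that the last success is at $j$, and that the last two are at $j$ and $l$.

The vectors $\nabla\gamma_j$ are mutually orthogonal. By (3) and (5), the four parts of the full Hessian of $Q_b$ are bounded as follows.

- The part with the gates held fixed has norm at most $S$.
- The block diagonal matrix $\sum_j(\partial_{\gamma_j}Q_b)\nabla^2\gamma_j$ has norm at most $C/A$.
- The matrix $\sum_j\nabla\gamma_j\,(\nabla_y\partial_{\gamma_j}Q_b)^\top$ and its transpose have Frobenius norm at most $CK/A$.
- The matrix $\sum_{j\ne l}(\partial_{\gamma_j}\partial_{\gamma_l}Q_b)\nabla\gamma_j\nabla\gamma_l^\top$ has Frobenius norm at most $C/A$.

The terms in $\rho$ add a diagonal matrix of norm at most $C$. Hence $\|\nabla^2\tilde H\|\le S+C$.

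*Property (H3).* Suppose that all links are dormant from some link of $y^i$ onward. Then $\gamma_j=1$ and $\rho(a_j^\pm)=0$ for $i\le j<b$, and $\Theta_j=0$ for $j>i$. These identities persist when the later links are set to zero. By induction, $H(y^i)$ is also unchanged.

*Property (H4).* Suppose $|a_b|\le1$. If $1\le|a_j|\le2A$ for some $j<b$, the link $a_j$ works by (4). Otherwise each $j<b$ has either $|a_j|<1$ and $\gamma_j=1$, or $|a_j|>2A$ and $\gamma_j=0$. Then some $i$ has $\Theta_i=1$, and this $i$ satisfies $|a_i|\le1$. Apply the induction hypothesis to $y^i$ and use (4). ∎

### A.4 Almost monotone hidden coordinates

The next lemma replaces the random rotations of [1, 3]. After a random shift, its two functions are close to zero at any fixed point, however far from the origin. We use a pair so that a block of variables can lose its gradient only by moving one of the two values away from zero.

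**Lemma A.4.** Let $M\ge2\cdot10^4$ be an integer and $n=M^3$. There are $C^\infty$, $\mathbb Z^n$-periodic functions $Y^+,Y^-:\mathbb R^n\to\mathbb R$ with the following properties, where $Y$ denotes either of them.

- **(Y1)** Where $|Y|\le\frac1{16}$, we have $\|\nabla Y\|\le C$, $\|\nabla^2Y\|\le C$ and $\partial_iY\ge-2/M^2$ for all $i$.
- **(Y2)** Where both $|Y^+|,|Y^-|\le\frac1{16}$, there is a unit vector $e$ with non-negative entries such that $\langle\nabla Y^+,e\rangle\ge\frac15$ and $\langle\nabla Y^-,e\rangle\ge\frac15$.
- **(Y3)** If $Z$ is uniform on $[0,1]^n$, then $\mathbb E\,Y(Z)^2\le C/M$.

*Proof.* Fix a $C^\infty$ function $\theta\ge0$ supported in $(0,4)$, with $|\theta'|\le1$ and $\int\theta^2=1$. Its integral $\bar\theta$ is at most 2. Extend $\theta$ with period $M$. Let $\Phi$ be the $M$-periodic function of mean zero with $\Phi'=\theta-\bar\theta/M$, so that $|\Phi|\le2$. Define
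$$G(z)=\frac1{M^2}\sum_{i=1}^n\Phi(Mz_i),\qquad w_i=\frac{\theta(Mz_i)}M,\qquad U=\|w\|^2,$$
$$Y^\pm=\frac{G\pm(U-1)/8}{1+U}.$$
At a uniform point, $G$ and $U-1$ are sums of $M^3$ independent centered terms of size $O(M^{-2})$. This proves (Y3).

We have $\partial_iG=w_i-\bar\theta/M^2$ and $\partial_iU=2\theta'(Mz_i)w_i$. Moreover,
$$(1+U)\nabla Y^\pm=\nabla G+(\pm\tfrac18-Y^\pm)\nabla U. \tag{6}$$
Where $|Y|\le\frac1{16}$, this gives
$$(1+U)\,\partial_iY=c_iw_i-\bar\theta/M^2\quad\text{for some }c_i\in[\tfrac12,\tfrac32]. \tag{7}$$
The first-order bounds in (Y1) follow, since $\sqrt n/M^2=M^{-1/2}$. Differentiating (6) gives
$$(1+U)\nabla^2Y=\nabla^2G+(\pm\tfrac18-Y)\nabla^2U-\nabla Y\nabla U^\top-\nabla U\nabla Y^\top .$$
The matrices $\nabla^2G$ and $\nabla^2U$ are diagonal with entries bounded by $C$, and $\|\nabla U\|\le2\sqrt U\le1+U$. This completes (Y1).

Under the hypothesis of (Y2), we have $\frac{|U-1|}{4(1+U)}=|Y^+-Y^-|\le\frac18$, so $U\in[\frac13,3]$. For $e=w/\|w\|$, equation (7) gives
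$$\langle\nabla Y,e\rangle\ge\frac{\sqrt U}{2(1+U)}-\frac2{\sqrt M}\ge\frac{\sqrt3}8-\frac2{\sqrt M}\ge\frac15 .\qquad∎$$

### A.5 The hard instance

Fix positive integers $m,b,h,N$, and take $T,A,H$ from Lemma A.3. Let $M=\lceil C_1N^2m^3A^2T\rceil$ for a sufficiently large absolute constant $C_1$. Put $n=M^3$ and $d=mTn$.

Split $x\in\mathbb R^d$ into blocks $x_{q,l}\in\mathbb R^n$, for $1\le q\le m$ and $1\le l\le T$. Draw independent shifts $\zeta_{q,l}$ uniformly from $[0,1]^n$, and set
$$y_{q,l}^\pm(x)=16A\;Y^\pm\Big(\frac{x_{q,l}}{16A}+\zeta_{q,l}\Big),\qquad H_q(x)=H\big(y_{q,1}(x),\dots,y_{q,T}(x)\big).$$
By (H1), only variables with $|Y^\pm|\le\frac1{16}$ contribute to the first two derivatives of $H_q$. Different links depend on disjoint blocks. So (H1), (H2), (Y1) and $h\sqrt b\le A$ give
$$\|\nabla H_q\|\le Ch\sqrt b,\qquad\|\nabla^2H_q\|\le Ch,\qquad\partial_iH_q\ge-CA/M^2. \tag{8}$$

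A slight upward tilt would make all these partial derivatives positive. To keep the function bounded, we use a sawtooth whose descending parts are rare and randomly placed.

Choose $P\in[100N,101N]$ such that $Pm\sqrt d/16$ is an integer. Take $C^\infty$, $P$-periodic functions $\chi:\mathbb R\to[0,1]$ and $\omega:\mathbb R\to\mathbb R$, bounded by $C$ together with their first two derivatives, such that modulo $P$:

- $\chi=1$ and $\omega'=1/P$ outside $[0,7]$;
- $\chi=0$ on $[2,5]$;
- $\omega'\ge|\chi'|+1/P$ outside $[3,4]$.

To obtain them, fix $\chi$ on $[0,7]$ with $\chi'$ supported in $[1,2]\cup[5,6]$. Take a bump $\omega_1\ge|\chi'|$ supported in $[0,7]$, and a bump $\omega_2$ supported in $[3,4]$ with integral $1+\int\omega_1$. Then set $\omega(0)=0$ and $\omega'=1/P+\omega_1-\omega_2$ on $[0,P]$.

Draw a further independent shift $\zeta_0$ uniformly from $[0,P]$. Put $H_0=0$ and define
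$$u(x)=\frac{\langle\mathbf 1,x\rangle}{mA\sqrt d}+\zeta_0,\qquad F_q=\chi(u)H_q+A\,\omega(u)\quad(0\le q\le m).$$

**Lemma A.5.** For all values of the shifts, $F_0,\dots,F_m$ satisfy the sign condition and share a period in each coordinate. For $\Gamma=C^h$ with a suitable absolute constant $C\ge1$, they satisfy
$$|F_q|\le\Gamma T,\qquad\|\nabla F_q\|\le\Gamma\sqrt b,\qquad\Big\|\sum_{q=1}^m\nabla^2F_q\Big\|\le\Gamma,$$
and
$$\sum_{q=0}^m\|\nabla^2F_q\,v\|^2\le\Gamma^2\|v\|^2\quad\text{for all }v\in\mathbb R^d. \tag{9}$$

*Proof.* If $u\in[3,4]$ modulo $P$, all the gradients $\nabla F_q$ are equal. Otherwise, by (8) and $|H_q|\le A$,
$$\partial_iF_q=\chi\,\partial_iH_q+\frac{\chi'H_q+A\omega'}{mA\sqrt d}\ge-\frac{CA}{M^2}+\frac1{Pm\sqrt{mT}\,M^{3/2}} .$$
This is positive by the choice of $M$, which proves the sign condition. The number $PmA\sqrt d$ is a multiple of $16A$, so it is a period of every $F_q$ in every coordinate.

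The bounds on values and gradients follow from (8) and $A\le C^hT$. Since $\|\nabla u\|=1/(mA)$ and $\|\nabla H_q\|\le CA$, we have
$$\nabla^2F_q=\chi(u)\nabla^2H_q+E_q,\qquad\|E_q\|\le C/m .$$
The $H_q$ depend on disjoint sets of variables, so both Hessian bounds follow from (8). ∎

Now let $j'\le k$ be a positive multiple of $m$, and put $\pi=j'/k$. Divide $\{1,\dots,j'\}$ into $m$ groups of equal size. For parameters $\lambda,\lambda',r>0$ that do not depend on the shifts, define
$$f_p(x)=\begin{cases}\lambda F_q(x/r)&\text{if $p$ is in group $q$},\\ \lambda'F_0(x/r)&\text{if }p>j'.\end{cases} \tag{10}$$
These functions satisfy (b). Their average is continuous and periodic, so it has a minimizer.

**Lemma A.6.** Suppose $N\le mT/(16\pi)$. For every algorithm there are shifts for which, with probability at least $3/4$,
$$\|\nabla f(x_t)\|\ge\frac{\lambda\pi}{8r\sqrt m}\quad\text{for all }t\le N .$$

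*Proof.* By rescaling we may take $r=1$. By averaging, it suffices to prove the bound for random shifts. Condition on the algorithm's seed and on $p_1,\dots,p_N$, which are independent of the shifts. Let $N_q(t)$ be the number of draws from group $q$ before step $t$, and put $\mathbf c=\mathbf 1/(Pm\sqrt d)$.

Run the algorithm against the following surrogate oracle. If $p_t>j'$, it returns $\lambda'\mathbf c$. If $p_t$ is in group $q$, it returns
$$\lambda\,\nabla_xH\big(y_{q,1}(x),\dots,y_{q,l}(x),0,\dots,0\big)+\lambda\mathbf c,\qquad l=\min\{N_q(t)+1,\,T\}.$$
Call the resulting queries $\tilde x_t$. By induction on $t$, the point $\tilde x_t$ depends only on the shifts $\zeta_{q,l}$ with $l\le N_q(t)$. It is therefore independent of $\zeta_0$ and of all the other shifts.

Let $\mathcal E$ be the event that, for every $t\le N$:

- $u(\tilde x_t)\notin[0,7]$ modulo $P$;
- every link $y_{q,l}(\tilde x_t)$ with $l>N_q(t)$ is dormant.

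By periodicity, (Y3), Markov's inequality and a union bound,
$$\Pr[\mathcal E^c]\le\frac{7N}P+NmT\cdot\frac{CA^2}M\le\frac18 .$$
On $\mathcal E$ we have $\nabla F_q=\nabla H_q+\mathbf c$ at each $\tilde x_t$. Dormancy is an open condition, so the identity in (H3) may be differentiated. Hence the surrogate answers are the true answers, and by induction $x_t=\tilde x_t$ for all $t\le N$.

Now remove the conditioning. Since $\mathbb E\sum_qN_q(N)\le\pi N\le mT/16$, we have $\sum_qN_q(N)\le mT/2$ with probability at least $7/8$. Suppose that this and $\mathcal E$ both hold, and fix $t\le N$.

At least $m/2$ groups have $N_q(t)<T$, so their last link is dormant. For each such group, (H4), (H1) and (Y2) give a non-negative unit vector $e_q$, supported on one block $x_{q,l}$, with $\langle\nabla H_q(x_t),e_q\rangle\ge1/5$. The vector $\nabla f(x_t)$ equals $\frac{\lambda\pi}m\sum_q\nabla H_q(x_t)$ plus a positive multiple of $\mathbf 1$. Since the $e_q$ are orthonormal,
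$$\|\nabla f(x_t)\|\ge\frac{\lambda\pi}{5m}\sqrt{\frac m2}\ge\frac{\lambda\pi}{8\sqrt m}.\qquad∎$$

### A.6 Choosing the parameters (Proof of Theorem 3.3)

Let $j\ge\tau k$ attain the maximum that defines $\Lambda=\Lambda(\tau)$. Put
$$\mu=\frac jk,\qquad m=\Big\lceil\frac{\mu\Lambda}L\Big\rceil,\qquad j'=m\Big\lfloor\frac jm\Big\rfloor,\qquad\pi=\frac{j'}k,\qquad L'=\frac{\pi\Lambda}m .$$
From $\Lambda\le kL$ we get $m\le j$, and hence $\mu/2\le\pi\le\mu$. From $\Lambda\le\mu L/\tau^2$ and $\mu\ge\tau$ we get $m\le2\mu^2/\tau^2$. The bound $m\le2\max\{1,\mu\Lambda/L\}$ gives $L'\ge\frac14\min\{\mu\Lambda,L\}$. Finally, the term $j=k$ in Definition 3 shows that $\Lambda\ge\min\{L,L_k\}$. Together these give
$$\frac{\sqrt m}\pi\le\frac3\tau,\qquad\frac\tau4\min\{L,L_k\}\le L'\le L. \tag{11}$$

With $\Gamma$ from Lemma A.5, set
$$T_0=\frac{L'\Delta}{2048\,\Gamma^2\epsilon^2},\qquad b=\lfloor T_0^{1/h}\rfloor,\qquad T=b^h,\qquad N=\Big\lfloor\frac{mT}{16\pi}\Big\rfloor .$$
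If $C_*$ is large enough, (1) and (11) give $T_0\ge1$. Therefore $2^{-h}T_0\le T\le T_0$. We will show that $N(\epsilon)>N$. This is trivial for $N=0$, so assume $N\ge1$.

In (10), define $\lambda$ and $r$ by
$$\frac\lambda r=\frac{16\epsilon\sqrt m}\pi,\qquad\frac\lambda{r^2}=\frac\Lambda{2\Gamma},$$
so that $\lambda\pi=512\,\Gamma\epsilon^2/L'$. Lemma A.5 gives the following bounds for the summands with $p\le j'$.

- Their gradients have norm at most $48\Gamma\sqrt b\,\epsilon/\tau$, by (11). Since $b\le(L\Delta/\epsilon^2)^{1/h}$, condition (1) makes this at most $\sigma$ for large $C_*$.
- Each is $\Lambda/2$-smooth by (9), and $\Lambda\le L_j\le L_p$.
- Their contribution to $f$ is $\frac{\lambda\pi}m\sum_{q\ge1}F_q(x/r)$. It is $L'/2$-smooth, and its oscillation is at most $2\lambda\pi\Gamma T\le\Delta/2$.

The bounds on $F_0$ do not depend on the shifts. So one sufficiently small $\lambda'>0$ makes (a), (c) and (d) hold for the whole family and for all shifts. Thus (10) is an instance.

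By Lemma A.6, for every algorithm some such instance has $\|\nabla f(x_t)\|\ge2\epsilon$ for all $t\le N$ with probability at least $3/4$. On it, $\mathbb E\|\nabla f(x_t)\|^2\ge3\epsilon^2$ for every $t\le N$. Hence, for large $C_*$,
$$N(\epsilon)\ge N+1\ge\frac{mT}{16\pi}\ge\frac{\Lambda\Delta}{2^{h+15}\,\Gamma^2\epsilon^2}\ge C_*^{-h}\frac{\Lambda\Delta}{\epsilon^2}.$$

By (1), both $1/\tau$ and $C_*^h$ are at most $L\Delta/\epsilon^2$. So $m$, $T$, $A$, $N$ and the dimension $d=mTM^3$ are polynomial in $L\Delta/\epsilon^2$. ∎

### A.7 Computing the optimal rates (Proof of Corollary 3.4)

*Part 1.* Here $\Lambda(\tau)=\min\{\ell,kL,L/\tau^2\}$, so Theorem 3.2 gives the upper bound. For the lower bound take $h=2$ and $\tau=\sqrt{L/\ell}$. The left side of (1) is $O(\sqrt\epsilon)$, so (1) holds for small $\epsilon$, uniformly in $k$.

*Part 2.* For $\tau\ge\epsilon/(2\sigma)$ we have $k\ge\tau^{-2}$, so the term $kL$ in Definition 3 can be dropped. With $\mu=j/k$,
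$$\Lambda(\tau)=L\max_{\mu\ge\tau}\min\{\mu^{-1/s},\,\mu/\tau^2\}.$$
Over real $\mu$, the maximum is attained at $\mu=\max\{\tau,\tau^{2s/(1+s)}\}$. Rounding this up to a multiple of $1/k$ at most doubles it. Hence $\Lambda(\tau)=\Theta_s(L\tau^{2-\nu(s)})$.

Theorem 3.2 now gives $N(\epsilon)=O(\epsilon^{-\nu(s)})$. For the lower bound, apply Theorem 3.3 with
$$h=\big\lceil\sqrt{\log(1/\epsilon)}\,\big\rceil,\qquad\tau=\epsilon\,e^{C'h}. \tag{12}$$
These satisfy (1) when $C'$ is a large constant and $\epsilon$ is small.

*Part 3.* Take $h$ and $\tau$ as in (12). Apply the construction of subsection A.6 with every $L_p=\infty$ and with $\tau L$ in place of $L$. For large $C'$ and small $\epsilon$, condition (1) still holds, and $k\ge\tau^{-2}$. We then have $j=k$, $\Lambda=L/\tau$ and $m\ge\tau^{-2}$. By (9),
$$\frac1k\sum_{p\le j'}\|\nabla^2f_p\,v\|^2\le\frac\pi m\cdot\frac{\Lambda^2}4\|v\|^2\le\frac{L^2}4\|v\|^2 .$$
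For small $\lambda'$, the corresponding sum over all $p$ is at most $L^2\|v\|^2$. Integrating along segments and applying Jensen's inequality gives the mean-square condition. The resulting lower bound is $C_*^{-h}L\Delta/(\tau\epsilon^2)=\epsilon^{-3+o(1)}$. ∎
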